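# Four Budget Constraints Make Decomposable Nonconvex-Concave Saddle-Point Problems CLS-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods rest on the expectation that many small problems, tied together by a few linear constraints, are not much harder than the small problems themselves. We show that this expectation fails for nonconvex-concave saddle-point problems, even if only a stationary point is sought. With four budget constraints in total, finding one to high accuracy is CLS-hard, that is, as hard as finding a stationary point of a general smooth function. Every block of the hard instances is an explicit spline in at most nine variables and is linear in the maximizer's variables. One budget for the minimizer and three for the maximizer suffice, and so do two for each. We also give a polynomial-time algorithm for the case where the minimizer has one budget and the maximizer has none. Finally, we show that separable minimization with four budgets is CLS-hard.

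## I. Introduction

Many adversarial allocation problems consist of a large number of small subsystems that interact only through shared resources. For example, a transmitter and a jammer may each divide a fixed amount of power among many channels [3].

We study such problems in the form

$$
\begin{aligned}
\min_{x_a}\max_{x_b}\quad & f(x_a,x_b)=\sum_{i=1}^N f_i(x_{a,i},x_{b,i})\\
\text{subject to}\quad & \textstyle\sum_i x_{a,i}[j]=c_{a,j},\quad j=1,\dots,m_a,\\
& \textstyle\sum_i x_{b,i}[j]=c_{b,j},\quad j=1,\dots,m_b,\\
& x_{a,i}\in\mathcal X_{a,i},\quad x_{b,i}\in\mathcal X_{b,i},\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

The local sets are boxes of bounded dimension. Each $f_i$ is concave in $x_{b,i}$ but need not be convex in $x_{a,i}$. We call the $m_a+m_b$ equations *budgets*.

The saddle-point alternating direction method of multipliers (SP-ADMM) was introduced in [2] for a decomposable nonconvex-concave problem. Karabag, Fridovich-Keil, and Topcu [1] proved that it converges in the convex-concave case and left non-asymptotic guarantees open. We ask what any algorithm can guarantee in the nonconvex-concave case. Global optimization with one budget already contains subset sum, so the natural target is a stationary point.

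There are good reasons to expect a few budgets to be harmless. Each block can be optimized globally. The duality gap of a separable problem is controlled by the number of constraints, whatever the number of blocks [4], [5]. Moreover, in the stationarity conditions a block sees all the others only through $m_a+m_b$ prices.

We make three contributions. First, we prove that four budgets make the search for a stationary point CLS-hard. Unless all of CLS is solvable in polynomial time, no method can therefore reach tolerance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Second, we give such a method for $(m_a,m_b)=(1,0)$. Our hard instances with $(m_a,m_b)=(1,3)$ thus become easy once the maximizer's budgets are removed. Third, we extend the hardness to the separable minimization problems to which ordinary ADMM is applied.

## II. Related Work

*Separable nonconvex optimization:* The Shapley–Folkman bounds [4], [5] concern objective values and do not provide stationary points. For one constraint and scalar blocks, local minima can be found efficiently when the objective is strictly concave [6] or indefinite quadratic [7]. Our algorithm allows vector blocks, many local minima per block, and an inner maximization.

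*Complexity of stationary points:* First-order methods solve smooth nonconvex-concave problems in time polynomial in $1/\epsilon$ and the problem constants [8]. The high-accuracy regime is described by the class CLS [9], which equals PPAD $\cap$ PLS [10] and is intractable under cryptographic assumptions [11].

Known hard instances are of two kinds. Some have few variables and an objective specified by a large circuit [10], [17], [18]. Others have many interacting variables and an objective that can be as simple as a quadratic [12]–[16]. Splitting either kind into small explicit blocks in the direct way takes a number of constraints that grows with the instance. To our knowledge, no earlier result gives hardness with a bounded number of constraints.

*Techniques:* We borrow the representation of paths by narrow valleys [10], [11], [19], reversible computation [20], and the packing of many equations into one [21]. The new difficulty is to maintain an entire computation through four budgets without creating any spurious stationary point. Our algorithm traps a descent method behind walls, as in [22], [23].

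## III. Notation and Preliminaries

### A. Notation

The subscripts $a$ and $b$ refer to the minimizer and the maximizer, and $x[j]$ is the $j$th coordinate of $x$. Norms are Euclidean unless marked otherwise. $DF$ is the Jacobian of $F$. All input numbers are rational and written in binary.

### B. Preliminaries

Fix an integer $d$. We call a feasible instance of (1) *explicit* if every block has at most $d$ variables and every $f_i$ is a continuously differentiable spline of degree at most $d$. Such an $f_i$ is given as a list of boxes with a polynomial on each.

A feasible pair $(x_a,x_b)$ is *$\epsilon$-stationary* if

$$
\nabla_a f^\top(x_a'-x_a)\ge-\epsilon,\qquad \nabla_b f^\top(x_b'-x_b)\le\epsilon
$$

for all feasible $x_a'$ and $x_b'$. For a minimization problem only the first condition applies. Following [1], the problem is *maximizer separable* if $m_b=0$ and *inseparable* if $m_a,m_b>0$.

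We reduce from End-of-Potential-Line. An instance consists of Boolean circuits $\mathrm{Succ},\mathrm{Pred}:\{0,1\}^n\to\{0,1\}^n$ and $\mathrm{Pot}:\{0,1\}^n\to\mathbb Z_{\ge0}$. There is an arc $u\to u'$ if

$$
\mathrm{Succ}(u)=u',\qquad \mathrm{Pred}(u')=u,\qquad \mathrm{Pot}(u')>\mathrm{Pot}(u).
$$

The string $0$ has potential zero and an outgoing arc. A *solution* is a string $u\ne0$ that lies on exactly one arc.

For such a string, $u$ or $\mathrm{Pred}(u)$ solves the problem as defined in [24], where $0$ is itself a solution if it has no outgoing arc. That problem is CLS-complete [25], so finding a solution in our sense is CLS-hard.

## IV. The Maximizer Separable Case with One Budget

Let $(m_a,m_b)=(1,0)$. After optimizing out the other variables and discretizing, block $i$ has an integer cost $H_i(j)$ for holding $j$ units of the resource. Its range splits into polynomially many pieces on which $H_i$ is convex or concave. An *exchange* moves one unit from one block to another. We seek an allocation that no exchange improves.

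The ranges contain exponentially many units, so repeated exchanges may be too slow. Algorithm 1 uses the Lagrangian relaxation to find walls that further descent cannot cross.

> **Algorithm 1: Allocation with one budget**
>
> Start from any feasible allocation $j$, and let $I_i$ be the full range of block $i$. Repeat:
> 1. Find a price $\lambda$ and a feasible $\hat\jmath\in\prod_iI_i$ with the following properties. Every block except one, say $k$, minimizes $r_i(t)=H_i(t)-\lambda t$ on $I_i$. The value $\hat\jmath_k$ lies between the smallest and largest minimizers $l,l'$ of $r_k$.
> 2. Replace $j$ by $\hat\jmath$ if $\hat\jmath$ is cheaper.
> 3. If no exchange improves $j$ in the original problem, return $j$. Otherwise apply an improving exchange.
> 4. Split $I_k$ at a maximizer of $r_k$ on $[l,l']$, and keep the part that contains $j_k$.

**Proposition 1.** *For every fixed $d$, an $\epsilon$-stationary point of an explicit instance with $(m_a,m_b)=(1,0)$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

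The proof is in Appendix A.

## V. The Inseparable Case

The following is our main result.

**Proposition 2.** *There is an absolute constant $d$ for which finding an $\epsilon$-stationary point of an explicit instance of (1) is CLS-hard, both for $(m_a,m_b)=(1,3)$ and for $(m_a,m_b)=(2,2)$. This holds even if each block has at most six variables of the minimizer and three of the maximizer, and*

$$
f_i(x_{a,i},x_{b,i})=E_i(x_{a,i})+x_{b,i}^\top q_i,
$$

*where $q_i$ is a subvector of $x_{a,i}$.*

The proof is in Appendix B. The maximizer's three budgets force all blocks to agree on three scalars, which we call the clock, the bus, and the switch.

Each block stores at most two bits of a computation that follows the arcs. The minimizer's budget acts as a checksum of all equations that these bits should currently satisfy. As the clock advances, equations enter and leave the checksum one at a time. While the weight of an equation changes, its error could cancel other errors, so the bus enforces that equation separately during the change.

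The valid computations then form curves on which a penalty vanishes. Elsewhere the penalty may have many stationary points. The switch removes them by turning the penalty off when it is large and exposing a convex function that leads back to the string $0$.

A concave block can take over the role of the maximizer.

**Proposition 3.** *For some absolute constant $d$, finding an $\epsilon$-stationary point of an explicit instance with $m_a=4$ and no maximizer is CLS-hard.*

The proof is in Appendix C. In both results the tolerance is exponentially small relative to the data. Unless CLS is easy, this is unavoidable in view of [8].

## VI. Conclusion

Small explicit blocks and four budgets are enough to encode every problem in CLS. For SP-ADMM or any other method, a polynomial high-accuracy guarantee on nonconvex problems must therefore use more than decomposability and a bounded number of constraints, unless CLS is easy. We have not settled the cases of two or three budgets in total, including one budget per player. The case of scalar quadratic blocks with several budgets is also not covered by our reduction.

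## Appendix A. Proof of Proposition 1

### A. Reduction to an integer problem

Write $x_{a,i}=(z_i,p_i)$, where $z_i$ is the budget coordinate. For $\delta>0$, define

$$
g_i(z,p)=\max_y\big[f_i(z,p,y)-\delta\|y\|^2\big],\qquad h_i(z)=\min_p g_i(z,p).
$$

By strong concavity, the maximizer $y_i(z,p)$ is unique and Lipschitz. By Danskin's theorem, $\nabla g_i$ is the partial gradient of $f_i$ at this maximizer. It is therefore Lipschitz, with a constant $\Lambda$ of polynomial bit length.

The function $h_i$ is continuous and semialgebraic. Its graph, and the sets of points near which it is convex or concave, are defined by first-order formulas in a bounded number of variables. For such formulas, quantifier elimination and the computation of sample points take polynomial time [26]. We can thus evaluate $h_i$, approximate its optimizers, and split its domain into polynomially many convex or concave pieces.

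Choose a grid step $\zeta\le1$ that divides the budget and the endpoints of all ranges. Replace every breakpoint by its neighboring grid points. On a piece $[e,e']$, measured in grid units, set

$$
H_i(j)=\lfloor Qh_i(\zeta j)\rfloor\pm(j-e)(j-e'),
$$

with the plus sign on convex pieces. Rounding changes second differences by less than $2$, so $H_i$ is convex or concave on each piece. For a large integer $Q$ of polynomial bit length, $|H_i(j)/Q-h_i(\zeta j)|\le\zeta^2$.

Suppose that no exchange improves $j$. Put $z=\zeta j$ and choose $p_i$ with $g_i(z_i,p_i)\le h_i(z_i)+\zeta^2$. If $i\ne k$, $z_i$ can be raised, and $z_k$ can be lowered, smoothness gives

$$
\partial_zg_i-\partial_zg_k\ge-(\Lambda+6)\zeta.
$$

Every feasible displacement of $z$ is a nonnegative combination of such exchanges.

Let $D$ bound the diameters of the boxes and the norms of their points. A step of relative length $\zeta$ toward any $p'$ gives $\nabla_pg_i^\top(p'-p_i)\ge-(1+\Lambda D^2)\zeta$. The maximizer $y_i$ satisfies $\nabla_yf_i^\top(y'-y_i)\le2\delta D^2$. We obtain an $\epsilon$-stationary point by choosing first $\delta$ and then $\zeta$ small enough, and approximating each $y_i$ within $\zeta$. Polynomially many bits suffice.

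### B. Analysis of Algorithm 1

Let $U$ bound the lengths of the ranges and all values $|H_i|$.

For a given $\lambda$, bisection on each piece finds the smallest and largest minimizers $l_i,l_i'$ of $r_i$. They are nondecreasing in $\lambda$ and change only at rationals whose numerator and denominator are at most $2U$ in magnitude. A further bisection, followed by rational reconstruction, finds $\lambda$ for which the budget lies in $[\sum_il_i,\sum_il_i']$. Raising the blocks from $l_i$ to $l_i'$ one at a time then gives $\hat\jmath$. Hence every iteration takes polynomial time.

Call an endpoint created in Step 4 a wall. We claim that $j$ lies in $\prod_iI_i$ and is strictly cheaper than every feasible point of this box that touches a wall. Step 2 preserves the claim. Since $j$ touches no wall, the exchange in Step 3 stays in the box.

After that exchange, $j$ is strictly cheaper than $\hat\jmath$, so $\hat\jmath_k$ does not minimize $r_k$. The split point $o$ thus satisfies $l<o<l'$ and $r_k(o)\ge r_k(\hat\jmath_k)>\min r_k$. On feasible points the cost equals $\sum_ir_i$ plus a constant. Every feasible point on the new wall therefore costs at least as much as $\hat\jmath$, which proves the claim.

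Only polynomially many iterations can discard a whole piece. Consider any other iteration, and assume by symmetry that the right part is discarded. Then $o$ is interior to the last piece $[e,e']$ of $I_k$. Since $r_k(o-1)\le r_k(o)$ and $r_k(l')<r_k(o)$, the function $r_k$ is not convex on this piece. It is therefore concave and nonconstant there, so $l\le e$ and $l'=e'$. Consequently, $r_k(e')\le r_k(e)$, and $r_k\le r_k(o)$ on the piece.

Interpolate $r_k$ linearly. The area between its graph and its chord over $[e,o]$ is at most

$$
\tfrac12\big(r_k(o)-r_k(e)\big)(o-e).
$$

The corresponding area over $[e,e']$ is larger by at least the triangle with vertices on the graph at $e,o,e'$. This triangle has area at least $\frac12(r_k(o)-r_k(e'))(o-e)>0$.

The area of the piece was thus positive and is at least halved. It does not depend on $\lambda$, never increases, and is a multiple of $1/2$ not exceeding $2U^2$. Each piece therefore accounts for $O(\log U)$ iterations. ∎

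## Appendix B. Proof of Proposition 2

We first state three lemmas and derive the case $(1,3)$ from them. Their proofs follow, and Section D treats the case $(2,2)$.

The first lemma uses variables $w=(p_1,\dots,p_N,\tau,\beta)$, where $\tau$ is the clock and $\beta$ is the bus. Each $p_i$ has at most three coordinates, the first of which is $z_i$. One coordinate $v$ of $p_1$ has lower bound $2$. The set $W$ is the intersection of a box with the hyperplane $\sum_iz_i=0$.

**Lemma 1.** *From an End-of-Potential-Line instance, one can compute in polynomial time such a set $W$, a $C^2$ map $F$, an integer $B\ge10$, and a point $w^0\in W$ with $F(w^0)=0$ and $v^0=2$, with the following properties.*

1. *Each component of $F$ depends only on $\tau$, $\beta$, and one $p_i$. It is a polynomial of bounded degree between consecutive integer values of $\tau$.*
2. *On $W$, the number $B$ bounds $\|F\|$, $\|DF\|$, and the Lipschitz constant of $DF$. It also bounds the diameter of $W$.*
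3. *Let $w\in W$ and $\|F(w)\|\le1/B$. Then either rounding $n$ designated coordinates of $w$ gives a solution, or there are $\bar w\in W$ and a vector $\xi$ parallel to the hyperplane such that*

$$
F(\bar w)=0,\quad \|w-\bar w\|\le B\|F(w)\|,\quad DF(\bar w)\xi=0,\quad \xi_v=1,\quad\|\xi\|\le B.\tag{2}
$$

*In the second case, $\bar w$ has distance at least $1$ from every facet of the box except $v=2$, and*

$$
\bar v<4\ \Longrightarrow\ \|\bar w-w^0\|\le B(\bar v-2).\tag{3}
$$

Introduce the switch $\chi\in[0,1]$, put $K=B^{20}$, and define

$$
P=\|F\|^2,\qquad g=v-2+\frac{\|w-w^0\|^2}{4B^2},\qquad E=g+\chi\,(KP-2g-2).
$$

**Lemma 2.** *At every $B^{-50}$-stationary point of $E$ on $W\times[0,1]$, rounding the designated coordinates gives a solution.*

Let $q=(\tau,\beta,\chi)$. By property 1, $E=\sum_iE_i(p_i,q)$ for splines $E_i$ of bounded degree. Let $G$ bound their gradients and the Lipschitz constants of these gradients, and let $D$ bound the diameter of $W\times[0,1]$. Give block $i$ its own copy $q_i$ of $q$, and set

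$$
x_{a,i}=(p_i,q_i),\qquad x_{b,i}=y_i\in[-2G,2G]^3,\qquad f_i=E_i(p_i,q_i)+y_i^\top q_i.\tag{4}
$$

The budgets are $\sum_iz_i=0$ and $\sum_iy_i=0$.

**Lemma 3.** *At an $\epsilon$-stationary point of (4), let $\bar q$ be a coordinatewise median of the $q_i$. Then $(p,\bar q)$ is $2(1+D)\epsilon$-stationary for $E$.*

All constants have polynomial bit length. Taking $\epsilon=B^{-50}/(2+2D)$ proves the case $(1,3)$.

### A. Proof of Lemma 1

*The graph.* We subdivide every arc. The *left vertices* are the strings that lie on an arc. The *right vertices* are the arcs, each named by its tail. The arc $u\to u'$ is joined to $u$ by an edge labeled $1$ and to $u'$ by an edge labeled $0$.

A left vertex named $u$ has height $U_L=2\,\mathrm{Pot}(u)$, and a right vertex named $u$ has height $U_R=2\,\mathrm{Pot}(u)+1$. On an edge labeled $\sigma$,

$$
(2\sigma-1)(U_R-U_L)\ge1.\tag{5}
$$

Every right vertex has one edge of each label. A left vertex has at most one of each, and if it lacks one, it is either $0$ or a solution.

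*Cells and equations.* For each side, build two NAND circuits. The *base circuit* reads a name and outputs the bits of its height, together with a flag indicating whether it is a vertex of that side. The *neighbor circuit* reads a name and $\sigma$, and outputs the name of the $\sigma$-neighbor whenever this neighbor exists.

We introduce real variables $s_k$, called *cells*. Each gate has a block with two cells for its inputs. Each bit of the left name, each bit of the right name, and each flag has a block with one cell. Block 1 holds $\sigma$ and $v$. The left name cells are the designated coordinates.

A *signal* is a cell, the output $1-s_ks_{k'}$ of a gate, $\sigma$, or the constant $1$. Every signal depends on at most one block. We consider the following equations, numbered by $e$, each of the form $s_{k(e)}=\phi_e$ for a signal $\phi_e$.

- Each gate cell equals the signal that feeds it.
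- Each flag cell equals the flag output of its base circuit.
- Each flag cell equals $1$.
- Each name cell equals the corresponding output of the other side's neighbor circuit.

The *left base cells* are the cells of the left name, base circuit, and flag. The *left base equations* are those of the left base circuit and the two left flag equations. They do not involve $\sigma$.

The *left list* contains all other equations in the following order, with each circuit ordered topologically: the left neighbor circuit, the right name, the right base circuit, the two right flag equations, the right neighbor circuit, and the left name. We call its entries *steps*. If $k$ is not a left base cell, the first step with $k(e)=k$ *writes* $k$. The signal of each step involves only $\sigma$, left base cells, and cells written earlier.

Define the right base and the right list symmetrically. Let the lists have lengths $J_L$ and $J_R$, and put $T=6J_L+1+6J_R$.

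*The schedule.* Let $\rho(x)$ equal $0$ for $x\le0$, $6x^5-15x^4+10x^3$ on $[0,1]$, and $1$ for $x\ge1$. This function is $C^2$ and nondecreasing. A step $t$ at position $j=0,1,\dots$ has local time $\vartheta_t=\tau-6j$ in the left list and $\vartheta_t=T-\tau-6j$ in the right list. Write $\rho_{t,r}=\rho(\vartheta_t-r)$ and define

$$
\omega_t=\rho_{t,0}-\rho_{t,5},\qquad \psi_t=\rho_{t,1}-\rho_{t,4},
$$

$$
\pi_k=\prod_{t\text{ writes }k}\rho_{t,1},\qquad
\theta_k=\prod_{t\text{ writes }k}\rho_{t,2},\qquad
\gamma_e=\prod_{t\text{ lists }e}\rho_{t,3}.
$$

At most one $\omega_t$ is nonzero at any time, and $\omega_t=1$ wherever $\psi_t\ne0$. Also, $\psi_t=1$ for $2\le\vartheta_t\le4$. All ramps of the right list equal $1$ for $\tau\le6J_L+1$, and all ramps of the left list equal $1$ for $\tau\ge6J_L$. The order of the lists gives the following fact.

(S) If $\gamma_e>0$, every cell in equation $e$ has $\theta_k=1$. If $\psi_t>0$, every cell in the signal of step $t$ has $\theta_k=1$.

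*The map $F$.* For a step $t$ with equation $e$ and $k=k(e)$, put

$$
\alpha_t=\psi_t\theta_k\phi_e,\qquad \alpha_t'=\psi_ts_k.
$$

Let $U_L(s)$ and $U_R(s)$ be the sums of the height signals with their binary weights. With $\mu=\rho(\tau-6J_L)$, define the checksum and the counter

$$
C=\sum_e2^e\gamma_e\,(s_{k(e)}-\phi_e),
$$

$$
\begin{aligned}
R={}&(1-\mu)\big[(T+8)U_L+(2\sigma-1)(\tau+2)\big]\\
&+\mu\big[(T+8)U_R+(2\sigma-1)(\tau-T-2)\big].
\end{aligned}\tag{6}
$$

The cells, $\sigma$, and $\beta$ range over $[-1,2]$, and $\tau$ ranges over $[-2,T+2]$. Let $R_0\ge2$ be an integer bound for $|R|$ on this box. Let $v\in[2,R_0+1]$ and $M=4(R_0+1)$.

Collecting terms by block, write $MC+R-v=\sum_ir_i$, where $r_i$ depends only on $\tau$ and the variables of block $i$. Let $z_i\in[-Z,Z]$, where $Z-1$ bounds every $|r_i|$. Finally, let $\kappa(\tau)=\max(0,-\tau)^3+\max(0,\tau-T)^3$. The components of $F$ are

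$$
\sigma^2-\sigma+\kappa(\tau),\tag{7a}
$$

$$
s_k(s_k-\theta_k),\qquad(1-\pi_k)s_k,\tag{7b}
$$

$$
\omega_t\beta-\alpha_t,\qquad\omega_t\beta-\alpha_t',\qquad\Big(1-\sum_t\omega_t\Big)\beta,\tag{7c}
$$

$$
z_i-r_i,\tag{7d}
$$

for all $k,t,i$. Property 1 is immediate. Below, $O(\cdot)$ hides a computable factor of polynomial bit length. At the end we choose $B$ large enough to dominate these factors and to satisfy property 2.

*Curves of zeros.* The zero set of (7a) is an oval. It consists of the segments $\sigma\in\{0,1\}$, $0\le\tau\le T$, joined by two caps of width less than $1$.

Each edge of the graph determines bits $c_k$ that satisfy all equations when $\sigma$ is its label. Its *track* is the curve $s_k=\theta_k(\tau)c_k$, $0\le\tau\le T$. Each vertex also has a *cap curve*. On it, $(\sigma,\tau)$ follows the cap on the vertex's side, the base cells of that side hold the values determined by the vertex, and all other cells are zero.

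On these curves, (7b) vanishes, and (S) gives $C=0$ and $\alpha_t=\alpha_t'$. We complete them by $\beta=\sum_t\alpha_t$, $v=R$, and $z_i=r_i$. Then $F=0$ and $\sum_iz_i=0$. Their points with $v\ge2$ lie in $W$, at the required distance from the facets. Let $w^0$ be the point at $\tau=0$ on the track of the edge labeled $1$ at the left vertex $0$. It has $v^0=2$.

Traverse the curves with $(\dot\sigma,\dot\tau)=(-\kappa'(\tau),2\sigma-1)$. On a track, $U_L$ is constant where $\mu<1$ and $U_R$ is constant where $\mu>0$. By (5),

$$
\dot v=1+\mu'\big[(T+8)(2\sigma-1)(U_R-U_L)-(T+4)\big]\ge1.
$$

On a cap, let $x<1$ be the distance from $\tau$ to $[0,T]$. Then $(2\sigma-1)^2=1-4x^3$, and

$$
\dot v=1-4x^3+6x^2(2-x)\ge1.
$$

Thus $\xi=\dot w/\dot v$ is parallel to the hyperplane and satisfies $DF\,\xi=0$, $\xi_v=1$, and $\|\xi\|=O(1)$.

*Rounding an approximate zero.* Let $w\in W$ and let $\delta=\|F(w)\|$ be small. The gradient of (7a) does not vanish on the oval, and the shape of the caps does not depend on $T$. We may therefore move $(\sigma,\tau)$ onto the oval by a distance $O(\delta)$. All components of $F$ remain $O(\delta)$. Sums and differences of (7c) give

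$$
\alpha_t-\alpha_t'=O(\delta),\qquad\beta-\sum_t\alpha_t=O(\delta).\tag{8}
$$

Assume first that $\tau\le6J_L$. We claim that every cell satisfies $s_k=\theta_kc_k+O(\delta)$ for some bit $c_k$.

- If $\theta_k=1$, this follows from (7b).
- If $\theta_k=0$, let $t$ be the left step that writes $k$. Then $\pi_k=\psi_t$ and $\alpha_t=0$, so $s_k=(1-\pi_k)s_k+\alpha_t'=O(\delta)$.
- If $0<\theta_k<1$, that step has $\psi_t=1$, so $s_k=\theta_k\phi_e+O(\delta)$. Here $\sigma\in\{0,1\}$, and by (S) and the first case, $\phi_e$ is within $O(\delta)$ of a bit.

Replace each $s_k$ by $\theta_kc_k$. Every equation with $\gamma_e>0$ now has residual in $\{-1,0,1\}$. This follows from (S), because on a cap only the base equations have positive weight and they do not involve $\sigma$.

If $0<\gamma_e<1$, the corresponding step has $\psi_t=1$, and (8) forces the residual to be zero. Hence $C$ is an integer. Summing (7d) gives $MC+R-v=O(\delta)$, while $|R-v|\le M/2$. It follows that

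$$
C=0,\qquad v=R+O(\delta).
$$

A nonempty signed sum of distinct powers of two is nonzero. Therefore every equation with $\gamma_e=1$ holds.

In particular, the left base equations hold, so the left name is a vertex $u$. If another cell has $\theta_k>0$, its writing step has $\psi_t=1$ or $\gamma_e=1$. In both cases $c_k=\phi_e$. By induction along the list, these bits are the ones computed from $(u,\sigma)$.

If $u$ is a solution, we are done. If $u=0$ and $\sigma=0$, then $R\le-2$, which contradicts $v\ge2$. In every remaining case the rounded values lie on the cap curve of $u$ or on the track of its edge labeled $\sigma$.

If $\tau>6J_L$, the same argument applies with the sides exchanged, and there are no exceptions because right vertices have both edges. In either case, (7d) and (8) show that $w$ is within $O(\delta)$ of a point $\bar w$ on a curve of zeros.

*The lower facet.* Suppose that $\bar v<4$. On the curves, a bracket in (6) with positive weight and positive height is at least $5$. If $0<\mu<1$ and $U_L=0$, the edge has label $1$ by (5), so the first bracket is $\tau+2\ge8$. Hence $\bar v<4$ forces $\mu=0$ and $U_L=0$. The vertex $u$ then has no incoming arc. Since it is not a solution, $u=0$.

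Along the cap curve of $0$ and its track, $\dot v\ge1$ and the speed is $O(1)$. Thus $\|\bar w-w^0\|=O(|\bar v-2|)$, which gives (3). If $\bar v<2$, then $v\ge2$ implies $|\bar v-2|=O(\delta)$, and we replace $\bar w$ by $w^0$. This ensures $\bar w\in W$ and completes the proof. ∎

### B. Proof of Lemma 2

Let $\eta=B^{-50}$ and $\Delta=KP-2g-2$. Stationarity gives

$$
\chi\Delta\le\eta,\qquad(1-\chi)\Delta\ge-\eta,\tag{9}
$$

$$
\big[(1-2\chi)\nabla g+\chi K\nabla P\big]^\top(w'-w)\ge-\eta\quad\text{for all }w'\in W.\tag{10}
$$

On $W$ we have $0\le g\le B+1$, $\|\nabla g\|\le2$, and $\|\nabla P\|\le2B^2$. Convexity of $g$ and the bound $\|F(w)\|\le B\|w-w^0\|$ give

$$
\nabla g^\top(w-w^0)\ge g\ge P/(4B^4).\tag{11}
$$

*The penalty is small.* Suppose that $\Delta\ge1$. Then $\chi\le\eta$ and $P\ge1/K$. Taking $w'=w^0$ in (10) and using (11) yields

$$
B^{-24}/8\le\eta+2\eta KB^3\le3B^{-27},
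$$

which is false. Hence $KP<2g+3\le B^2$, that is, $\|F(w)\|\le B^{-9}$.

Suppose that rounding does not give a solution, and take $\bar w$ and $\xi$ from Lemma 1. For any zero $w'\in W$ of $F$ with $\|w'-w\|\le B^3\|F(w)\|$, Taylor expansion of $F$ at $w$ gives

$$
\nabla P^\top(w'-w)\le-2P+B^7\|F(w)\|P\le-P.\tag{12}
$$

Taking $w'=\bar w$ in (10) therefore gives

$$
\chi KP\le\eta+2B\|F(w)\|\le3B^{-8}.\tag{13}
$$

By (2), $|\nabla P^\top\xi|=2|F(w)^\top(DF(w)-DF(\bar w))\xi|\le2B^3P$. Together with (13) and the definition of $g$, this gives

$$
\chi K|\nabla P^\top\xi|\le6B^{-5},\qquad\nabla g^\top\xi\ge1/2.\tag{14}
$$

*Moving forward.* The point $w+\xi/(2B)$ is in $W$. By (10) and (14),

$$
(1-2\chi)\nabla g^\top\xi\ge-2B\eta-6B^{-5}>-1/4,
$$

so $\chi<3/4$. Then (9) gives $\Delta\ge-4\eta$, and hence $KP\ge1$. By (13), $\chi\le1/4$.

*Moving backward.* For $h=\min\{1/(2B),v-2\}$, the point $w-h\xi$ is in $W$. By (10) and (14), $h(1/4-6B^{-5})\le\eta$. Thus $v-2\le5\eta$.

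Since $\|F(w)\|\ge B^{-10}$, it follows that $\bar v-2\le2B\|F(w)\|<2$. By (2) and (3), $\|w-w^0\|\le B^3\|F(w)\|$, so (12) applies to $w^0$. Taking $w'=w^0$ in (10) and using (11) now gives

$$
B^{-24}/8\le P/(8B^4)\le\eta,
$$

a contradiction. ∎

### C. Proof of Lemma 3

Let $S=\sum_i\|q_i-\bar q\|_1$. Put $y_i'=2G\operatorname{sign}(q_i-\bar q)$. Because $\bar q$ is a median, the entries with ties can be chosen in $[-2G,2G]$ so that $\sum_iy_i'=0$. The maximizer's stationarity then gives

$$
\sum_iy_i^\top q_i\ge2GS-\epsilon.
$$

Let $(p',q')$ be feasible for $E$, and let the minimizer deviate to $(p_i',q')$ in every block. Since $\sum_iy_i=0$,

$$
\sum_i\nabla E_i(p_i,q_i)^\top(p_i'-p_i,\;q'-q_i)\ge2GS-2\epsilon.
$$

Replacing $q'-q_i$ by $q'-\bar q$ changes the left side by at most $GS$, so

$$
\sum_i\nabla E_i(p_i,q_i)^\top(p_i'-p_i,\;q'-\bar q)\ge GS-2\epsilon.
$$

The choice $(p',q')=(p,\bar q)$ shows that $GS\le2\epsilon$. Evaluating the gradients at $\bar q$ in place of $q_i$ changes the left side by at most $GSD\le2\epsilon D$. This proves the lemma. ∎

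### D. Two budgets for each player

Delete $\beta$ and the components (7c). Write $\sum_t(\alpha_t-\alpha_t')=\sum_ir_i'$, where $r_i'$ depends only on $\tau$ and block $i$. Give each block a further variable $z_i'$ with a sufficiently large range. Add the components $z_i'-r_i'$ to $F$ and the budget $\sum_iz_i'=0$ to $W$.

The curves of zeros extend by $z_i'=r_i'$. Since at most one $\psi_t$ is nonzero, summing the new components gives the first estimate in (8). The second estimate is no longer needed. Lemmas 1–3 thus hold with the same proofs, now with $q=(\tau,\chi)$. The resulting instance has $(m_a,m_b)=(2,2)$, and each block has at most six variables of the minimizer and two of the maximizer. This completes the proof of Proposition 2. ∎

## Appendix C. Proof of Proposition 3

Take $E_i$, $G$, and $D$ from (4). Add a block with variable $-Nq_0$, where $q_0$ has the same range as $q$. Minimize the separable function

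$$
\sum_{i=1}^N\big[E_i(p_i,q_i)+\Lambda\|q_i\|^2\big]-\Lambda N\|q_0\|^2
$$

subject to the four budgets $\sum_iz_i=0$ and $\sum_iq_i-Nq_0=0$.

On the feasible set the objective equals $\sum_iE_i+\Lambda S^2$, where $S^2=\sum_i\|q_i-q_0\|^2$. At an $\epsilon$-stationary point, consider a deviation to $p'$ in which all copies, including $q_0$, equal $q'$. It gives

$$
\sum_i\nabla E_i(p_i,q_i)^\top(p_i'-p_i,\;q'-q_i)\ge2\Lambda S^2-\epsilon.
$$

Replacing every $q_i$ by $q_0$ changes the left side by at most $G(1+D)\sqrt N\,S$. Minimizing the resulting bound over $S$ shows that $(p,q_0)$ is stationary for $E$ with tolerance

$$
\epsilon+\frac{NG^2(1+D)^2}{8\Lambda}.
$$

For $\epsilon=B^{-50}/2$ and a large $\Lambda$ of polynomial bit length, this is at most $B^{-50}$. Lemma 2 then gives a solution. ∎
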